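# Truncated ANOVA Support Vector Machines and the Bayes Rule at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With a rich enough kernel, the hinge loss support vector machine (SVM) estimates the Bayes rule itself, which is a step function. A kernel that keeps only interactions of order at most $v$ cannot represent a step across an oblique boundary, even when the log odds lie in the model. We ask what the SVM puts in place of the step and what the substitution costs, and we answer in the limit of small label noise. For a correctly specified model with $v\le4$, and for additive log odds with any $v$, the step is replaced by a universal polynomial. Its degree is the largest of $1,5,9,\dots$ not exceeding $v$. The hinge risk stays a fixed factor above its unrestricted minimum, and interactions of orders two, three and four do not reduce this factor. Nevertheless, the ratio of the misclassification rate to the Bayes risk tends to one whenever the boundary involves $2v+1$ variables. The number $2v+1$ cannot be lowered for any $v$.

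## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $\rho$ on $Q=[0,1]^d$ and $Y=\pm1$. Write $p(x)=\Pr\{Y=1\mid X=x\}$. The misclassification rate and the hinge risk of a function $f$ are

$$R(f)=\Pr\{Y\ne \operatorname{sign}f(X)\},\qquad G(f)=E(1-Yf(X))_+ ,$$

with $\operatorname{sign}0=1$. The Bayes risk is $R^*=R(p-1/2)$. The SVM solution $\hat f$ minimizes

$$\frac1n\sum_{i=1}^n(1-y_if(x_i))_++\lambda\|h\|_{H_K}^2 \tag{1}$$

over $f=h+b$, where $b$ is a constant and $h$ belongs to a reproducing kernel Hilbert space $H_K$. If all labels agree, we take $\hat f=y_1$.

Lin (1999, Lemma 3.1) showed that $G$ is minimized by $\operatorname{sign}(p-1/2)$. The minimum is $2R^*$. For the squared hinge loss, he also considered truncating the functional ANOVA decomposition at some order $v$ (his Remark 2.4). We study the combination of this truncation with the ordinary hinge loss.

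Let $V_v$, $v\ge1$, be the space of finite sums of integrable functions of at most $v$ coordinates. Let $H_K$ be the part of the tensor product Sobolev space consisting of the main effects and the interactions of order at most $v$. We use only that $K$ is bounded, that the functions $h+b$ lie in $V_v$, and that they include all smooth members of $V_v$.

Truncation changes the target of the SVM. For example, $x_1+\dots+x_d-d/2$ has only main effects, but its sign has interactions of order $d$. To find the new target, consider the model

$$p(x)=\sigma(g(x)/\tau), \tag{2}$$

where the noise level $\tau$ tends to zero. The following assumptions hold throughout.

* **(A1)** The density $\rho$ is continuous and positive on $Q$.
* **(A2)** The link $\sigma$ is a $C^1$ distribution function with $\sigma'>0$ and $\sigma(-t)=1-\sigma(t)$. As $t\to\infty$, $\sigma(-t)=O(t^{-j})$ for every $j$.
* **(A3)** The function $g$ is smooth near $Q$, and $\nabla g\neq0$ on the Bayes boundary $\Gamma=\{x\in Q:g(x)=0\}$. The surface measure of $\Gamma$ is positive, and that of $\Gamma\cap\partial Q$ is zero.
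* **(A4)** Either $v\le4$ and $g\in V_v$, or $g$ is additive.

The logistic and probit links satisfy (A2). We say that *the boundary involves $k$ variables* if at least $k$ partial derivatives of $g$ are nonzero at almost every point of $\Gamma$. The Bayes risk is of exact order $\tau$, so we measure performance by $R(f)/R^*$.

ANOVA SVMs have been developed by H. Zhang (2006) and by Akhalaya, Nestler and Potts (2024), among others. For additive kernels, Christmann and Hable (2012) proved that the hinge risk converges to its infimum over the model, and Zhao and Liu (2012) treated the sparse case. Such results do not identify the limiting classifier. The standard way to pass to classification is the inequality

$$R(f)-R^*\le G(f)-2R^* \tag{3}$$

of T. Zhang (2004); see also Bartlett, Jordan and McAuliffe (2006). Kitagawa, Sakaguchi and Tetenov (2021) showed that restrictions on the functional form can destroy the consistency of hinge risk minimization, and gave conditions on the class that preserve it.

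In this paper we compute the best bound that (3) can give for $V_v$ as $\tau\to0$. It leaves an excess of the same order as $R^*$. We then show that the true excess is $o(R^*)$ when the boundary involves $2v+1$ variables, and that this threshold is sharp. We know of no earlier identification of the limiting target or of the threshold.

Put $G_v^*=\inf_{V_v}G$. Call a family $f_\tau\in V_v$ *nearly optimal* if $G(f_\tau)=G_v^*+o(\tau)$. A standard estimate connects such families with (1).

**Lemma 1.1** *For $0<\lambda\le1$ and any fixed $f_0=h_0+b_0$,*

$$E\,G(\hat f)\le G(f_0)+\lambda\|h_0\|_{H_K}^2+C(n\lambda)^{-1/2},$$

*where $C$ depends only on $K$.*

*Proof:* Comparison with $f=0$ gives $\|\hat h\|_{H_K}\le\lambda^{-1/2}$. Also $|\hat b|\le1+\|\hat h\|_\infty$, since otherwise moving $\hat b$ toward zero would lower (1). By symmetrization and contraction, the expected supremum of $G$ minus its empirical version over this class is at most $C(n\lambda)^{-1/2}$. Now compare the values of (1) at $\hat f$ and $f_0$, and take expectations. ∎

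Section 2 finds the limiting hinge risk, and Section 3 treats the target function and the misclassification rate. The remaining proofs are in the appendix.

## 2 SVMs when the boundary involves $v+1$ variables

The conditional hinge risk at a point where $g/\tau=t$ is

$$\ell(t,y)=\sigma(t)(1-y)_++\sigma(-t)(1+y)_+ .$$

For a polynomial $P$ of one variable, define

$$L(P)=\int_{-\infty}^{\infty}\ell(t,P(t))\,dt .$$

Let $r=4\lfloor (v-1)/4\rfloor+1$ and $N=(r+1)/2$. The first theorem describes the function that replaces the step.

**Theorem 2.1** *Among polynomials of degree at most $v$, $L$ has a unique minimizer $P_v$. Moreover:*

*(a) $P_v$ is odd and has degree exactly $r$.*

*(b) $P_v-1$ has exactly $N$ positive zeros $t_1<\dots<t_N$, and they are simple.*

*(c) $P_v(t)>0$ for all $t>0$.*

By (A4), $P_v(g/\tau)$ belongs to $V_v$. By (c), its sign is the Bayes rule. Write $\eta(t)=2\sigma(t)-1$ and

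$$L_v=L(P_v),\qquad B=\int_{-\infty}^\infty\sigma(-|t|)\,dt,\qquad \gamma_v=\frac1B\int_0^\infty\eta(t)(1-P_v(t))_+\,dt .$$

**Theorem 2.2** *Suppose that the boundary involves $v+1$ variables. Then $P_v(g/\tau)$ is nearly optimal, and*

$$\lim_{\tau\to0}G_v^*/R^*=L_v/B .$$

*Every nearly optimal family satisfies $\limsup_{\tau\to0}R(f_\tau)/R^*\le1+2\gamma_v$.*

**Remark 2.1** The limit $L_v/B$ does not depend on $d$, $g$ or $\rho$. It exceeds the unrestricted value 2, because $P_v$ is not the sign function. By Theorem 2.1,

$$L_1=L_2=L_3=L_4>L_5=L_6=L_7=L_8>L_9=\cdots .$$

Thus, to first order, adding interactions lowers the hinge risk only at orders $5,9,13,\dots$, as long as the boundary involves more than $v$ variables.

**Remark 2.2** For $v\le4$ we have $P_v(t)=t/a$, where $a>0$ solves $\int_{-\infty}^a t\sigma(t)\,dt=0$. In this case $L_v=2\int_{-\infty}^a\sigma(t)\,dt$. Rounded values are as follows.

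| Link | $a$ | $L_v/B$ | $\gamma_v$ |
|---|---|---|---|
| logistic | 1.505 | 2.460 | 0.129 |
| probit | 0.840 | 2.386 | 0.114 |

For the logistic link, the best limiting bound on $R/R^*$ available from (3) is therefore about $1.46$. Theorem 2.2 improves this to $1.26$.

## 3 SVMs when the boundary involves $2v+1$ variables

The proof of Theorem 2.2 shows that a nearly optimal function agrees with $P_v(g/\tau)$ on average along the boundary. Since $\ell(t,\cdot)$ is affine on $[-1,1]$, it could still oscillate about this average and change sign at no cost in hinge risk. The next theorem shows that $V_v$ admits no such oscillation when the boundary involves enough variables.

**Theorem 3.1** *Suppose that the boundary involves $2v+1$ variables. Then every nearly optimal family satisfies*

$$\frac1\tau\int_{\{|g|\le T\tau\}}|f_\tau-P_v(g/\tau)|\,dx\to0\quad\text{for every }T>0,$$

*and $R(f_\tau)/R^*\to1$.*

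The layer $\{|g|\le T\tau\}$ has volume of order $\tau$, so the first assertion is convergence in mean on that layer.

**Corollary 3.1** *Under the same assumption, let $\tau\to0$, $\lambda=o(\tau^{2r+1})$ and $n\lambda\tau^2\to\infty$. Then*

$$E\,G(\hat f)/R^*\to L_v/B>2,\qquad E\,R(\hat f)/R^*\to1 .$$

With fewer variables the last conclusion can fail. Call a property of $\rho$ *generic* if it holds on a countable intersection of dense open subsets of the positive continuous densities, in the uniform norm. Such an intersection is dense by Baire's theorem.

**Theorem 3.2** *Suppose that the boundary involves $v+1$ variables, and that $g=g_1+g_2$, where $g_1$ and $g_2$ are continuous and each depends on at most $v$ variables. Suppose also that*

$$\cos(\alpha t_1)=\dots=\cos(\alpha t_N)=0\quad\text{for some }\alpha>0. \tag{4}$$

*Then there is $c>0$, depending only on $\sigma$ and $v$, with the following property. For generic $\rho$ there are noise levels $\tau_j\to0$ such that, at $\tau=\tau_j$,*

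$$\liminf_{n\to\infty}E\,R(\hat f)/R^*\ge1+c-1/j$$

*whenever $\lambda\to0$ and $n\lambda\to\infty$.*

*If $v\le4$, then (4) holds for every link, and one may take $c=\gamma_v$. For every $v$, each link is a $C^1$ limit of links satisfying (4).*

**Remark 3.1** Let $g$ be additive, with all $d$ partial derivatives nonzero. For $d\le v$ there is no truncation, and the SVM is Bayes consistent at each noise level. Theorem 3.2 applies for $v<d\le2v$, and Theorem 3.1 applies for $d>2v$. Hence $2v+1$ is the best possible threshold for every $v$.

For $v\le4$ and any link, the dimensions in which truncation can cost a fixed proportion of the Bayes risk in the low noise limit are exactly $v<d\le2v$. For main effects this means $d=2$, and for two-factor interactions it means $d=3,4$. With the logistic link, the generic loss along the sequence $\tau_j$ is asymptotically at least 12.9 percent.

**Remark 3.2** Theorem 3.1 does not assert Bayes consistency at a fixed $\tau$, and the densities in Theorem 3.2 need not be smooth. For $v\ge5$, we do not decide whether the threshold is sharp for a prescribed link, and we do not treat nonadditive $g$.

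**Remark 3.3** Several tools in the proofs are classical. The reduction to a polynomial of degree $v$ is a local analogue of the symmetrization of Minsky and Papert (1969), and is carried out with limit measures as in Fonseca and Müller (1992). Counting sign changes is standard in $L_1$ approximation (Pinkus, 1989). The proof of Theorem 2.1(c) is in the spirit of Szegő (1975, Section 7.2). The rounding in Theorem 3.2 is of the kind studied by Bertsimas, Teo and Vohra (1999), and reflects the network structure of least absolute value fitting in two-way tables (Armstrong and Frome, 1976).

## Appendix

We repeatedly use

$$\ell(t,y)\ge\sigma(-|t|)(1+|y|),\qquad \ell(t,y)\ge1-\eta(t)y. \tag{5}$$

The second inequality is an equality when $|y|\le1$.

**Proof of Theorem 2.1:** The value $L(P)$ is finite exactly when $P$ has odd degree and a positive leading coefficient. The functional $L$ is convex, lower semicontinuous by Fatou's lemma, and coercive by (5). Hence it has a minimizer. It is invariant under $P(t)\mapsto-P(-t)$, so the odd part of a minimizer is a minimizer of the same degree.

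Let $P$ be an odd minimizer, of degree $2k-1$, and put

$$\psi(t)=-\sigma(t)1\{P(t)<1\}+\sigma(-t)1\{P(t)>-1\}.$$

This function is odd and rapidly decreasing. Almost everywhere on $(0,\infty)$ it has the sign of $P-1$.

Let $q$ be a polynomial that either has degree at most $2k-1$, or has odd degree and a positive leading coefficient. For small $\epsilon\ge0$, we have $\operatorname{sign}(t)(P+\epsilon q)>1$ outside a fixed bounded interval. By dominated convergence, the right derivative of $L(P+\epsilon q)$ at zero is $\int\psi q$. In particular,

$$\int_0^\infty\psi q\,dt=0\quad\text{for all odd }q\text{ of degree at most }2k-1. \tag{6}$$

*The degree.* The function $P-1$ changes sign at least $k$ times on $(0,\infty)$. Otherwise $q=t\prod(t^2-s^2)$, with the product over the points $s$ of sign change, would contradict (6). On the other hand, $P-1$ has at most $k+1$ nonzero coefficients. By Descartes' rule it has at most $k$ positive zeros, counted with multiplicity. So it has exactly $k$ positive zeros $t_1<\dots<t_k$, all simple. Since $P(0)<1$ and $P(t)\to\infty$, $k$ is odd. Thus $\deg P\equiv1\pmod4$.

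Let $w(t)=t\prod_{i=1}^k(t^2-t_i^2)$. Then $\psi w>0$ almost everywhere. The polynomial $q=(t^2-C)w$ has degree $\deg P+4$ and a positive leading coefficient, and $\int\psi q<0$ for large $C$. Minimality therefore forces $\deg P+4>v$. Hence $\deg P=r$ and $k=N$.

*Uniqueness.* Any other minimizer $\tilde P$ has degree $r$, because its odd part does. Equality in the convexity inequality at $(P+\tilde P)/2$ implies that $1-P$ and $1-\tilde P$ never have strictly opposite signs. So $\tilde P(t_i)=1$, and similarly $\tilde P(-t_i)=-1$. The two polynomials agree at $r+1$ points and are equal.

*Positivity.* The derivative $P'$ is a polynomial of degree $N-1$ in $t^2$. Partial fractions give

$$tP'(t)=\sum_{i=1}^Nq_i(t),\qquad q_i(t)=\frac{a_iw(t)}{t^2-t_i^2}.$$

Each $a_i$ is positive, because $P'(t_i)$ and $w'(t_i)$ have the same sign. It follows that $P'>0$ on $(0,t_1)$. It also follows that $\psi q_i$ is negative on $(0,t_i)$ and positive on $(t_i,\infty)$, almost everywhere. Its integral over $(0,\infty)$ is zero by (6). Hence, for every $s>0$,

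$$\int_0^s\frac{\psi q_i}{t}\,dt\le\frac1{t_i}\int_0^s\psi q_i\,dt\le0 .$$

Summing over $i$ gives $\int_0^s\psi P'\le0$.

Suppose that $s$ is the first positive zero of $P$. Then $P>0$ on $(0,s)$. Differentiating $\ell(t,P(t))$ and using $\ell(t,0)=1$, we get

$$0=\int_0^s\psi P'\,dt+\int_0^s\sigma'(t)\big[(1-P)_+-(1+P)_+\big]\,dt<0,$$

a contradiction. ∎

**Limit measures.** From now on $P=P_v$. In integrals over $Q$, $t$ stands for $g(x)/\tau$. Let $\omega$ be surface measure on $\Gamma$ weighted by $\rho/|\nabla g|$, and put $A=\omega(\Gamma)$ and $\mu=\omega\otimes dt$. For continuous $\chi$ and measurable $k$ with $|k(t)|\le C/(1+t^2)$,

$$\frac1\tau\int_Q\chi(x)k(t)\rho\,dx\to\int\chi\,d\omega\int k(t)\,dt. \tag{7}$$

To see this, cover $\Gamma$ by finitely many charts in which $g$ is a coordinate and apply dominated convergence, using $\omega(\partial Q)=0$. The rest of $Q$ contributes $O(\tau)$. In particular,

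$$R^*/\tau\to AB,\qquad G(P(g/\tau))/\tau\to AL_v. \tag{8}$$

For a family of functions $u_\tau$, define a signed Radon measure $\langle u\rangle$ by

$$\int\varphi\,d\langle u\rangle=\lim\frac1\tau\int_Q\varphi(x,t)u_\tau(x)\rho\,dx,\qquad\varphi\in C_c(Q\times\mathbb R).$$

If $\int_{\{|t|\le T\}}|u_\tau|\,dx=O(\tau)$ for every $T$, then every sequence $\tau\to0$ has a subsequence along which this limit exists. It is supported on $\Gamma\times\mathbb R$. By (7), $\langle1\rangle=\mu$.

**Lemma A.1** *Suppose that the boundary involves $v+1$ variables, and let $f_\tau\in V_v$. Then $\liminf G(f_\tau)/\tau\ge AL_v$. If $G(f_\tau)/\tau\to AL_v$, then*

$$\langle(1\pm f)_+\rangle=(1\pm P)_+\,\mu,\qquad\langle|1\pm f|\rangle=|1\pm P|\,\mu, \tag{9}$$

*and*

$$\lim_{T\to\infty}\limsup_{\tau\to0}\frac1\tau\int_{\{|t|\ge T\}}\ell(t,f_\tau)\rho\,dx=0. \tag{10}$$

*Proof:* Work along a sequence on which $G(f_\tau)/\tau$ has a finite limit. By (5), $\int_{\{|t|\le T\}}(1+|f_\tau|)\,dx=O(\tau)$. We may therefore assume that $\langle f\rangle$ and $\langle(1\pm f)_+\rangle$ exist.

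Let $\Gamma_0$ be the set of points of $\Gamma$ interior to $Q$ at which at least $v+1$ partial derivatives of $g$ are nonzero. It has full $\omega$-measure. Given $z\in\Gamma_0$, choose a neighborhood $U$ interior to $Q$ and a set $S$ of $v+1$ indices such that $\partial_jg\ne0$ on $U$ for $j\in S$. Write $\partial_S=\prod_{j\in S}\partial_j$. Every term of $f_\tau$ omits a variable in $S$. Hence

$$\int f_\tau\,\partial_S\big[\chi(x)\beta(g/\tau)\big]\,dx=0$$

for $\chi\in C_c^\infty(U)$ and $\beta\in C_c^\infty(\mathbb R)$. Expanding the derivative and multiplying by $\tau^v$ gives

$$\frac1\tau\int f_\tau\,\chi\,\Big(\prod_{j\in S}\partial_jg\Big)\beta^{(v+1)}(t)\,dx=O(\tau).$$

Pass to the limit. The factor $\rho^{-1}\prod_{j\in S}\partial_jg$ is continuous and nonzero on $U$. So the signed measure $D\mapsto\int_{D\times\mathbb R}\beta^{(v+1)}d\langle f\rangle$ vanishes on $U$, and hence on all of $\Gamma_0$. Since $\beta$ is arbitrary, for every Borel set $D\subset\Gamma_0$ there is a polynomial $P_D$ of degree at most $v$ with

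$$\langle f\rangle(D\times dt)=P_D(t)\,dt .$$

The measure $\langle(1\pm f)_+\rangle$ dominates both $0$ and $\mu\pm\langle f\rangle$. Therefore

$$\langle(1\pm f)_+\rangle(D\times dt)\ge(\omega(D)\pm P_D(t))_+\,dt. \tag{11}$$

Put $\Lambda=\sigma(t)\langle(1-f)_+\rangle+\sigma(-t)\langle(1+f)_+\rangle$. Its total mass is at most $\lim G(f_\tau)/\tau$. If $\omega(D)>0$, then (11) gives

$$\Lambda(D\times\mathbb R)\ge\omega(D)\,L\big(P_D/\omega(D)\big)\ge\omega(D)L_v. \tag{12}$$

Taking $D=\Gamma_0$ proves the first assertion.

Now suppose that the limit is $AL_v$. The measure $\Lambda(\cdot\times\mathbb R)$ dominates $L_v\omega$ and has no larger total mass, so the two are equal. For $\omega(D)>0$ we thus have equality in (11) and (12), and uniqueness in Theorem 2.1 gives $P_D=\omega(D)P$. If $D\subset Q$ is $\omega$-null, then $\Lambda$ vanishes on $D\times\mathbb R$. So do $\langle(1\pm f)_+\rangle$ and, by (5), $\langle f\rangle$.

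This proves $\langle f\rangle=P\mu$ and the first part of (9). The second part follows from $|y|=2y_+-y$. These limits do not depend on the subsequence. Finally, the upper limit in (10) is at most $AL_v-\Lambda(Q\times(-T,T))$, which tends to zero as $T\to\infty$. ∎

**Proof of Theorem 2.2:** Lemma A.1 and (8) give the first two assertions. Let $W(f)=\{x:\operatorname{sign}f(x)\ne\operatorname{sign}g(x)\}$. Then

$$R(f)-R^*=\int_{W(f)}|\eta(t)|\rho\,dx. \tag{13}$$

On $W(f)$ we have $\ell(t,f)\ge1$ by (5). By (10), the region $|t|\ge T$ therefore contributes an arbitrarily small multiple of $\tau$ to (13) when $T$ is large. On the remaining region, use $1_{W(f)}\le(1-f\operatorname{sign}t)_+$ and (9). This gives

$$\limsup\frac{R(f_\tau)-R^*}{\tau}\le2A\int_0^\infty\eta(1-P)_+\,dt=2AB\gamma_v .\qquad ∎$$

For Theorem 3.1, put

$$M(t)=2\min\{|P(t)-1|,|P(t)+1|\}.$$

This function is continuous, is $O(|t|^r)$ at infinity, and vanishes at the $r+1$ points $\pm t_i$.

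Let $T_j^h$ denote translation by $h$ in coordinate $j$, and let $\Delta_j^h=T_j^h-I$. Say that a function has *order at most $v$* if every product of $v+1$ differences in distinct coordinates annihilates it. Sums of functions of at most $v$ variables have this property. No measurability is assumed in the next lemma.

**Lemma A.2** *Let $F:\mathbb R^{2v+1}\to\mathbb R$ have order at most $v$. If $|F(s)|\le M(t_0+\sum_js_j)$ for some $t_0$ and all $s$, then $F=0$.*

*Proof:* A *tangential difference* on the pair $\{i,j\}$ is an operator

$$T_i^hT_j^{-h}-I=T_j^{-h}(\Delta_i^h-\Delta_j^h).$$

We show, by downward induction on $m=v,\dots,0$, that every product of $m$ tangential differences on disjoint pairs annihilates $F$. The case $m=0$ is the lemma.

Let $F_m$ be the result of applying such a product to $F$. Tangential translations preserve the sum of the coordinates, so $|F_m(s)|\le2^mM(t_0+\sum_js_j)$. Fix the $2m$ paired coordinates. As a function of the other $2(v-m)+1$ coordinates, $F_m$ depends only on their sum. For $m=v$ this is trivial. For $m<v$ it holds because, by the induction hypothesis, every tangential difference in those coordinates annihilates $F_m$.

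We may thus write $F_m=\phi(t_0+\sum_js_j)$, with $|\phi|\le2^mM$. Apply differences in $v-m+1$ distinct unpaired coordinates. When the tangential differences are expanded, each term contains $v+1$ differences in distinct coordinates, so the result is zero. Hence all differences of $\phi$ of order $v-m+1$ vanish, with arbitrary steps.

A locally bounded function with this property is a polynomial. This is Fréchet's theorem, and the argument is short. If all differences of order $k+1$ vanish, the difference of order $k$ is independent of the base point and is additive and locally bounded in each step. It therefore equals $Ch_1\cdots h_k$. Subtract $Ct^k/k!$ and repeat.

The bound $|\phi|\le2^mM$ now shows that $\phi$ has degree at most $r$ and has $r+1$ zeros. So $\phi=0$. ∎

**Lemma A.3** *Let $u\in\mathbb R^d$ have at least $2v+1$ nonzero coordinates, and let $t_0\in\mathbb R$ and $\epsilon>0$. There are finitely many $h_j\in\mathbb R^d$ and $c_j\in\mathbb R$ such that*

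$$F(0)=\sum_jc_jF(h_j)\quad\text{for every }F\text{ of order at most }v,$$

*and $\sum_j|c_j|M(t_0+u\cdot h_j)<\epsilon$.*

*Proof:* By restricting to $2v+1$ coordinates and rescaling them, we may assume that $d=2v+1$ and $u=(1,\dots,1)$. Write $M_s=M(t_0+u\cdot s)$.

The set of all functions with $|F(s)|\le M_s$ is compact in the product topology. Having order at most $v$ is a family of linear equations, each involving finitely many values of $F$. By Lemma A.2, no function in this set satisfies all the equations together with $F(0)\ge\epsilon$. By compactness, some finite subfamily already excludes $F(0)\ge\epsilon$.

Maximize $F(0)$ subject to this subfamily and the bounds $|F(s)|\le M_s$, at $0$ and at the points that occur in the subfamily. This is a feasible finite linear program with value less than $\epsilon$. By duality, its value is the minimum of $\sum_s|c_s|M_s$ over those $c$ for which $F(0)-\sum_sc_sF(s)$ is a linear combination of the chosen equations. ∎

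**Proof of Theorem 3.1:** Put $e_\tau=f_\tau-P(g/\tau)$, which lies in $V_v$. Choose a version that is everywhere a sum of functions of at most $v$ variables. Pass to a subsequence along which $\nu=\langle|e|\rangle$ exists. By (9) and the triangle inequality,

$$\nu\le M(t)\,\mu. \tag{14}$$

Let $z\in\Gamma$ be interior to $Q$, with at least $2v+1$ nonzero partial derivatives of $g$. Fix $t_0$ and $\epsilon>0$, and apply Lemma A.3 with $u=\nabla g(z)$. By continuity,

$$\sum_j|c_j|M(t+\nabla g(x)\cdot h_j)<\epsilon$$

for $(x,t)$ in a small neighborhood of $(z,t_0)$. For $x$ near $z$ and small $\tau$, the lemma also gives

$$|e_\tau(x)|\le\sum_j|c_j|\,|e_\tau(x+\tau h_j)|.$$

Let $\varphi\ge0$ be continuous with compact support in this neighborhood. Multiply the last inequality by $\tau^{-1}\varphi(x,g(x)/\tau)\rho(x)$, integrate, and substitute $y=x+\tau h_j$ in the $j$th term. Uniformly in $y$,

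$$g(y-\tau h_j)/\tau=g(y)/\tau-\nabla g(y)\cdot h_j+O(\tau),\qquad\rho(y-\tau h_j)/\rho(y)\to1 .$$

Pass to the limit, and then use (14) and the invariance of $\mu$ under translations in $t$. We obtain

$$\begin{aligned}\int\varphi\,d\nu&\le\sum_j|c_j|\int\varphi(y,t-\nabla g(y)\cdot h_j)\,d\nu\\&\le\int\varphi(y,t)\sum_j|c_j|M(t+\nabla g(y)\cdot h_j)\,d\mu\le\epsilon\int\varphi\,d\mu .\end{aligned}$$

So $d\nu/d\mu\le\epsilon$ almost everywhere on the neighborhood. For each $\epsilon$, countably many such neighborhoods cover a set of full $\mu$-measure. Hence $\nu=0$, which proves the first assertion.

For the second assertion, split (13) into three regions. The region $|t|\le\delta$ contributes $O(\delta\tau)$. The region $|t|\ge T$ is controlled by (10), as in the proof of Theorem 2.2. On $W(f_\tau)\cap\{\delta\le|t|\le T\}$, Theorem 2.1(c) gives $|e_\tau|\ge\min_{[\delta,T]}P>0$, so this set has measure $o(\tau)$. Let $\tau\to0$, and then let $\delta\to0$ and $T\to\infty$. ∎

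**Proof of Corollary 3.1:** Apply Lemma 1.1 with $f_0=P(g/\tau)$, for which $\|h_0\|_{H_K}=O(\tau^{-r})$. By Theorem 2.2, the nonnegative variable $Z=(G(\hat f)-G_v^*)/\tau$ satisfies $EZ\to0$. This proves the first limit.

Given $\epsilon>0$, Theorem 3.1 provides $\delta>0$ such that, for small $\tau$, $Z\le\delta$ implies $R(\hat f)/R^*\le1+\epsilon$. Since $R\le G$, we always have $R(\hat f)/R^*\le C(1+Z)$. The event $Z>\delta$ therefore contributes $o(1)$ to the expectation. ∎

**Proof of Theorem 3.2:** We construct a nearly optimal function with the wrong sign on a substantial set, and then perturb $\rho$ so that the SVM must imitate it.

*Step 1: oscillations that cost no hinge risk.* Let $\theta$ be uniform on $[0,1]$. If $v\le4$, then $P(t)=t/a$ with $a=t_1$. In this case set

$$f^\theta=2\Big\lfloor\frac{g_1}{2a\tau}+\theta\Big\rfloor+2\Big\lfloor\frac{g_2}{2a\tau}+\frac12-\theta\Big\rfloor+1 .$$

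At each $x$, this takes values in the two odd integers $2\lfloor(t/a+1)/2\rfloor\pm1$, and its mean is $t/a$.

If $v\ge5$, set

$$\begin{aligned}f^\theta&=P(t)+c_0\big[\cos(2\alpha g_1/\tau+2\pi\theta)+\cos(2\alpha g_2/\tau-2\pi\theta)\big]\\&=P(t)+2c_0\cos(\alpha t)\cos\big(\alpha(g_1-g_2)/\tau+2\pi\theta\big).\end{aligned}$$

The real zeros of $P^2-1$ are exactly the simple zeros $\pm t_i$. By (4), we can choose $c_0>0$ so that $2c_0|\cos\alpha t|\le M(t)/2$ for all $t$.

In both cases $f^\theta\in V_v$ and $E_\theta f^\theta=P(t)$. At each $x$, all values of $f^\theta$ lie in one interval on which $\ell(t,\cdot)$ is affine. For $|t|<t_1$ this interval is $[-1,1]$. Consequently

$$E_\theta G(f^\theta)=G(P(g/\tau))=G_v^*+o(\tau).$$

Also, $E_\theta(-\eta(t)f^\theta)_+$ is a function $b(t)$ of $t$ alone, and it is positive for small $t\neq0$. Define

$$c=\frac1B\int_{-t_1}^{t_1}b(t)\,dt>0 .$$

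For $v\le4$ we have $b(t)=|\eta(t)|(1-|t|/a)/2$ on $(-a,a)$, so $c=\gamma_v$.

By Markov's inequality, there are $\xi_\tau>0$ with $\xi_\tau\to0$ such that $G(f^\theta)\le G_v^*+\xi_\tau\tau$ outside a set of $\theta$ of measure $o(1)$. The quantity $\tau^{-1}\int_{\{|t|<t_1\}}(-\eta f^\theta)_+\rho\,dx$ is uniformly bounded, and its mean tends to $ABc$ by (7). We can thus choose $\theta$ so that $f=f^\theta$ satisfies

$$G(f)\le G_v^*+\xi_\tau\tau,\qquad\int_{\{|t|<t_1\}}(-\eta f)_+\rho\,dx\ge(c-o(1))R^*. \tag{15}$$

*Step 2: perturbing the density.* Choose a continuous $k_\tau:Q\to[0,1]$ that vanishes outside $\{|t|<t_1\}$ and is within $\tau^2$, in $L_1$, of the indicator of $\{|t|<t_1,\ \eta f<0\}$. Put $\epsilon=\xi_\tau^{1/2}$ and $\rho_\tau=\rho(1-\epsilon k_\tau)$. Then $\rho_\tau\to\rho$ uniformly. Normalizing $\rho_\tau$ affects neither minimizing sequences nor risk ratios, so we omit the normalization.

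Let $\tilde G$ be the hinge risk under $\rho_\tau$. Take any $\tilde f\in V_v$ with $\tilde G(\tilde f)\le\inf_{V_v}\tilde G+\epsilon\tau^2$. Then $G(\tilde f)\le(G(f)+\epsilon\tau^2)/(1-\epsilon)$, so $\tilde f$ is nearly optimal for $\rho$. We have $(|y|-1)_+=(|1-y|+|1+y|)/2-1$, and $|P|\le1$ on $[-t_1,t_1]$. Hence (9) gives

$$\int_{\{|t|\le t_1\}}(|\tilde f|-1)_+\rho\,dx=o(\tau). \tag{16}$$

The inequalities $\tilde G(\tilde f)\le\tilde G(f)+\epsilon\tau^2$ and $G(\tilde f)\ge G(f)-\xi_\tau\tau$ together imply

$$\int k_\tau\ell(t,\tilde f)\rho\,dx\ge\int k_\tau\ell(t,f)\rho\,dx-o(\tau).$$

Where $k_\tau>0$ we have $\ell(t,f)=1-\eta f$. Everywhere we have

$$\ell(t,\tilde f)\le1+|\eta|1_{W(\tilde f)}+(|\tilde f|-1)_+ .$$

With (13), (15) and (16), these facts give $R(\tilde f)/R^*\ge1+c-o(1)$. The same bound holds under $\rho_\tau$, because the ratio changes by a factor $1+O(\epsilon)$.

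*Step 3: generic densities.* Define

$$\kappa_\tau(\rho)=\sup_{\delta>0}\ \inf\{R(f)/R^*:f\in V_v,\ G(f)\le G_v^*+\delta\}.$$

For fixed $\tau$, this is lower semicontinuous in $\rho$. Indeed, a small uniform change of $\rho$ multiplies every risk by a factor close to one. As $G_v^*\le1$, a $\delta/2$-minimizer for the new density is then a $\delta$-minimizer for the old one.

The set of $\rho$ for which $\kappa_\tau(\rho)>1+c-1/j$ at some $\tau<1/j$ is therefore open. It is dense by Step 2. Take $\rho$ in the intersection of these sets over $j$, and let $\tau_j$ be the corresponding noise levels.

Smooth members of $V_v$ are dense in $V_v$ in the $L_1$ norm. So at fixed $\tau$, Lemma 1.1 gives $G(\hat f)\to G_v^*$ in probability. Hence $\liminf_nE\,R(\hat f)/R^*\ge\kappa_\tau(\rho)$, which proves the asserted bound.

*Step 4: links satisfying (4).* For $v\le4$ we have $N=1$, and (4) holds with $\alpha=\pi/(2t_1)$.

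For general $v$, take a small $\delta>0$ and let $\tilde t_i$ be an odd multiple of $\delta$ nearest to $t_i$. Let $\tilde P$ be the odd polynomial of degree at most $r$ with $\tilde P(\tilde t_i)=1$ for all $i$. As $\delta\to0$, $\tilde P\to P$. For small $\delta$, it follows that $\tilde P$ has degree $r$ and a positive leading coefficient, and that $\tilde P>-1$ on $(0,\infty)$. By Descartes' rule, the $\tilde t_i$ are the only positive zeros of $\tilde P-1$.

By (6), the numbers

$$m_j=\int_0^\infty\big[\sigma(-t)-\sigma(t)1\{\tilde P<1\}\big]t^{2j+1}\,dt,\qquad0\le j<N,$$

tend to zero. Choose a smooth odd function $\zeta$, supported in $t_N+1<|t|<t_N+2$, with $\int_0^\infty\zeta(t)t^{2j+1}dt=m_j$ for these $j$. We can take $\zeta$ to depend linearly on $(m_j)$, so that $\zeta\to0$ in $C^1$.

For small $\delta$, $\sigma+\zeta$ satisfies (A2), and $\tilde P$ satisfies (6) for this link. The corresponding $\psi$ is odd, so it is orthogonal on $\mathbb R$ to every polynomial of degree at most $r$. By convexity, $\tilde P$ minimizes the new $L$ in degree at most $r$. By Theorem 2.1(a), it is also the minimizer in degree at most $v$. Condition (4) holds for it with $\alpha=\pi/(2\delta)$. ∎

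## References

[1] Akhalaya, K., Nestler, F., and Potts, D., "Fast and Interpretable Support Vector Classification Based on the Truncated ANOVA Decomposition", arXiv:2402.02438, 2024.

[2] Armstrong, R.D., and Frome, E.L., "Least Absolute Value Estimators for One-Way and Two-Way Tables", Research Report CCS 266, University of Texas, 1976.

[3] Bartlett, P.L., Jordan, M.I., and McAuliffe, J.D., "Convexity, Classification, and Risk Bounds", *Journal of the American Statistical Association*, Vol. 101, 138-156, 2006.

[4] Bertsimas, D., Teo, C., and Vohra, R., "On Dependent Randomized Rounding Algorithms", *Operations Research Letters*, Vol. 24, 105-114, 1999.

[5] Christmann, A., and Hable, R., "Consistency of Support Vector Machines Using Additive Kernels for Additive Models", *Computational Statistics and Data Analysis*, Vol. 56, 854-873, 2012.

[6] Fonseca, I., and Müller, S., "Quasi-convex Integrands and Lower Semicontinuity in $L^1$", *SIAM Journal on Mathematical Analysis*, Vol. 23, 1081-1098, 1992.

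[7] Kitagawa, T., Sakaguchi, S., and Tetenov, A., "Constrained Classification and Policy Learning", arXiv:2106.12886, 2021.

[8] Lin, Y., "Support Vector Machines and the Bayes Rule in Classification", Technical Report 1014, Department of Statistics, University of Wisconsin, 1999.

[9] Minsky, M., and Papert, S., *Perceptrons*, MIT Press, 1969.

[10] Pinkus, A., *On $L^1$-Approximation*, Cambridge University Press, 1989.

[11] Szegő, G., *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[12] Zhang, H.H., "Variable Selection for Support Vector Machines via Smoothing Spline ANOVA", *Statistica Sinica*, Vol. 16, 659-674, 2006.

[13] Zhang, T., "Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization", *The Annals of Statistics*, Vol. 32, 56-85, 2004.

[14] Zhao, T., and Liu, H., "Sparse Additive Machine", *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*, 2012.
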